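# Sampling Without a Map: Crawling Within Polylogarithmic Factors of the Best Design for Smooth Attributes

Claude

*Autonomous unpublished manuscript*

***Abstract*—When reading a user's attribute costs much more than following a link, a crawler can skip nodes until its samples are nearly independent. For attributes that vary slowly along links, someone who holds the entire graph may need far fewer samples still. We show that a crawler can recover this advantage on every network, up to a polylogarithmic factor. Consider a lazy symmetric walk on $n$ nodes, such as the lazy Metropolis-Hastings walk, and real-valued attributes with variance at most $\gamma$ and Dirichlet energy at most $h$. Our crawler starts at a uniform node, and knows $n$ within a factor of two and a bound $t$ on the relaxation time. For $1\le\gamma/\varepsilon^2\le n/7$, it returns an unbiased estimate of the network average with mean squared error at most $\varepsilon^2$. Its expected number of samples is within a factor $O(\log^4 n)$ of the best adaptive method designed for that very network, and it makes $O(t\sqrt{n\gamma}\,\varepsilon^{-1}\log^2 n)$ transitions. For crawlers that see the network only through transitions, this number is optimal in the worst case up to logarithmic factors, once $t$ and $\gamma/\varepsilon^2$ exceed a fixed power of $\log n$. Even with full friend lists, order $\sqrt{n\gamma}/\varepsilon$ downloads can be necessary.**

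## I. Introduction

Measuring an online social network involves two kinds of expense. A crawler pays to move between users, and it pays again to learn the attribute under study. The second price can be far higher than the first, for instance when the attribute comes from a survey or from human annotation.

Xu, Lee and Eun [1] built this distinction into random walk sampling. Their crawler samples each visited node with probability $p$ and skips it otherwise. The asymptotic variance per sample is $\gamma+\alpha p$, where $\gamma$ is the variance of the attribute and $\alpha$ measures correlation along the walk. They find the best $p$ for given prices, and observe experimentally that state-dependent skipping can do much better. This leaves a basic question: *how few samples are really needed, and how much crawling does it take to get there?*

### A. Motivation

For a lazy walk, $\alpha\ge0$. Skipping at a constant rate therefore cannot beat independent sampling, which needs $\gamma/\varepsilon^2$ samples for accuracy $\varepsilon$.

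Suppose, however, that the network has two weakly linked communities and the attribute is constant on each. This is a bad case for random walks. Yet with a map of the network, two samples give the exact answer. More generally, a map allows an analyst to stratify, and the gain can be large for exactly those attributes that are strongly correlated along the walk.

A crawler has no map, and a real network need not split into clean communities. We ask whether a crawler that visits a small part of an arbitrary network can nevertheless compete with an analyst who knows all of it.

### B. Related Work

Owen [2] studies thinning of a Markov chain with costly evaluations. Chierichetti and Haddadan [3] determine the worst-case complexity of estimating an average by crawling. In their model a visit also reveals the attribute, so samples are not counted separately.

Linderman and Steinerberger [4] bound the quadrature error for smooth functions on a known graph through the heat kernel, and ask for fast constructions with guarantees. Further designs appear in [5], [6]. Leluc et al. [7] use nearest neighbors as control variates in a metric space of regular dimension. In these works the graph or the metric is available to the designer.

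Collisions between random walks reveal structure in sublinear time. They have been used to test expansion [8], estimate network size [9] and build clustering oracles [10], [11]. These oracles are the closest algorithmic predecessors of our policy, and we use their tradeoff between stored walks and query walks. They assume a partition into expanders of comparable sizes and guarantee a misclassification rate. We assume no partition, and compare with the optimal estimator for the given network.

We also borrow the difference estimator of survey sampling [12], random landmark hierarchies [13], Bakhvalov's random-sign argument [14], and the use of entropy to bound heat-kernel gradients [15]. Disjointly supported functions of low energy also underlie the higher-order Cheeger inequalities [16].

### C. Our Contributions

We work with a lazy symmetric walk, a uniform start, and known bounds on size and relaxation time. The attribute is real-valued, with given bounds on its variance and Dirichlet energy.

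- We introduce *skipping with imputation*. Walk collisions link each skipped node to a sampled one, and occasional checks remove the bias (Theorem 1).
- Our main result, Theorem 3, shows that on **every** network this policy uses at most $O(\log^4n)$ times as many samples as the best method with a full map. That method may be adaptive, nonlinear and biased. For $t\le n^{o(1)}$, the crawl has length $n^{1/2+o(1)}\sqrt\gamma/\varepsilon$. The comparison rests on a lower bound for each individual network (Theorem 2).
- We prove that the crawl length is optimal in the worst case, up to logarithmic factors, for crawlers restricted to transitions, provided $t$ and $\gamma/\varepsilon^2$ exceed a power of $\log n$ (Theorem 4 and Corollary 2). With friend lists we prove the bound without the factor $t$. On a family of degree-four networks, the required number of samples falls from order $\varepsilon^{-2}$ to polylogarithmic at about $\sqrt n/\varepsilon$ downloads (Section V).

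Constants and logarithms are not optimized. The policy saves money only when samples are much more expensive than transitions.

## II. Preliminaries

### A. Theoretical Background

Let $V$ be a set of $n\ge3$ nodes with uniform distribution $\pi$. We write $\pi(f)$ for the average of $f$, and take variances, norms and inner products under $\pi$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $P$ be an irreducible symmetric transition matrix with $P(x,x)\ge1/2$. The main example is the lazy Metropolis-Hastings walk on a connected graph, with $P(x,y)=\frac12\min\{1/d(x),1/d(y)\}$ on edges. The eigenvalues of $P$ lie in $[0,1]$, and its relaxation time is $t_{\rm rel}=1/(1-\lambda_2)$.

The *Dirichlet energy* of an attribute $f:V\to\mathbb R$ is
$$\mathcal D(f)=\langle f,(I-P)f\rangle=\frac1{2n}\sum_{x,y}P(x,y)\,(f(x)-f(y))^2 .$$
It is small when friends tend to agree. Let $\mathcal D_s$ be the same form for $P^s$. The spectral theorem gives
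$$\mathcal D(f)\le \operatorname{Var}(f)\le t_{\rm rel}\,\mathcal D(f),\qquad \mathcal D_s(f)\le\min\{s\,\mathcal D(f),\operatorname{Var}(f)\}.\tag{1}$$

Put $p_\ell(x,y)=nP^\ell(x,y)$, and define the *excess mass*
$$\beta(\ell,\theta)=\frac1{n^2}\sum_{x,y}\big(p_\ell(x,y)-\theta\big)_+\in[0,1].$$
It measures how far an $\ell$-step walk is from spreading over $n/\theta$ nodes. It is nonincreasing in $\theta$, and also in $\ell$ by Jensen's inequality.

### B. Crawlers and the Full-Map Benchmark

A *crawler* starts at a uniform node. At any node $x$ that it has seen, it may request a *transition*, which returns a draw from $P(x,\cdot)$, or a *sample*, which returns $f(x)$. It knows a number $\bar n\in[n,2n]$ and an integer $t\ge t_{\rm rel}$.

The goal is to estimate $\pi(f)$ with mean squared error (MSE) at most $\varepsilon^2$ for all $f$ in
$$\mathcal F(\gamma,h)=\{f:V\to\mathbb R\ :\ \operatorname{Var}(f)\le\gamma,\ \mathcal D(f)\le h\}.$$
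By (1), we may and do assume $0<h\le\gamma\le th$.

Now consider randomized procedures that know $P$ and may sample any nodes adaptively. Let $k^*(\varepsilon)=k^*(P,\gamma,h,\varepsilon)$ be the infimum of all $k$ for which such a procedure has MSE at most $\varepsilon^2$, with at most $k$ expected samples, for every $f\in\mathcal F(\gamma,h)$. This is our benchmark. Since the class contains all constants, $k^*\ge1$.

## III. Skipping with Imputation

We first describe the policy and bound its error and cost. We then bound $k^*$ from below and compare the two.

### A. Mathematical Model

The input is a list of *candidates* $Z_1,\dots,Z_N$, with $2\le N\le n$. Each is uniform on $V$, but they may be dependent. For example, they may be the nodes that a constant-rate policy of [1] would sample. We aim to reproduce
$$\bar\mu=\frac1N\sum_{i=1}^Nf(Z_i)$$
without sampling most candidates.

The policy has integer parameters $k,\ell\ge1$. Set
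$$\theta_j=32^jk,\quad \ell_j=32^j\ell,\quad J=\min\{j\ge0:\theta_j\ge N\},$$
$$r=\lceil256\ln N\rceil,\quad m=\big\lceil\sqrt{\bar n/N}\,\big\rceil,\quad m_j=\big\lceil\sqrt{\bar nN}/\theta_j\big\rceil .$$

***Levels:*** Level $j$, for $0\le j<J$, has $r$ groups of $\theta_j$ *landmarks*. Landmarks are generated one after another, in order of level, by walking $\tau=\lceil t\ln(2r\bar nN)\rceil$ steps for each. Every level-$j$ landmark launches $m_j$ independent walks of length $\ell_j$, called *probes*. Their endpoints are its *marks*.

***Queries:*** To query level $j$ from a node $x$, launch $m$ fresh probes of length $\ell_j$ from $x$ for each group. A *match* is a pair consisting of one of these probes and a mark of the corresponding group at the probe's endpoint. If the total number of matches is at least
$$\frac{r\,m\,m_j\theta_j}{4\bar n},\tag{2}$$
choose a match uniformly and return the landmark that owns its mark. Otherwise the query fails.

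***Roots:*** A landmark at level $j\ge1$ makes one query to level $j-1$, and the answer is its *parent*. A landmark is a *root* if it is at level $0$ or its query fails. Levels are built, and parents are computed, only when first needed.

***Estimator:*** Candidate $Z_i$ queries levels $0,1,\dots$ until it succeeds, say at level $j_i$. Following parents from the answer leads to a root $R_i$, which is sampled unless this was done before. Toss an independent coin $I_i\in\{0,1\}$ with mean $\theta_{j_i}/N$, sample $Z_i$ only if $I_i=1$, and set
$$Y_i=f(R_i)+I_i\,\frac{N}{\theta_{j_i}}\big(f(Z_i)-f(R_i)\big).$$
If all levels fail, sample $Z_i$ and set $Y_i=f(Z_i)$. The estimate is $\hat\mu=N^{-1}\sum_iY_i$.

No decision depends on $f$, so the same sampled nodes and weights serve all attributes.

### B. Variance and Cost Analysis

In the *ideal model*, the landmarks are independent and uniform, and independent of the candidates. There are at most $2rN$ landmarks, and $p_\tau\le1+ne^{-\tau/t}\le1+1/(2rN)$. Hence their true joint law, given the candidates, is at most $e$ times the ideal law. Every upper bound on the expectation of a nonnegative quantity therefore transfers from the ideal model at the price of a factor $e$.

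The next two lemmas are stated in the ideal model. For a fixed level $j$, write
$$\sigma=m_j\theta_j/n,\qquad \Lambda=m\sigma\ge1.$$
The threshold (2) lies between $r\Lambda/8$ and $r\Lambda/4$.

*Lemma 1:* A query to level $j$ from a fixed node $x$ returns a landmark located at $z$ with probability at most $8P^{2\ell_j}(x,z)$.

*Proof:* By symmetry of $P$, the expected number of matches whose landmark is at $z$ equals
$$r\,m\,m_j\frac{\theta_j}{n}\sum_vP^{\ell_j}(x,v)P^{\ell_j}(z,v)=r\Lambda P^{2\ell_j}(x,z).$$
Given all probes, each match is chosen with probability at most $8/(r\Lambda)$. □

*Lemma 2:* A query to level $j$ from an independent uniform node fails with probability
$$\varphi_j\le4\beta(\ell_j,\theta_j)+N^{-2}.$$

*Proof:* Write $\beta=\beta(\ell_j,\theta_j)$, and let $K(x,y)=\min\{P^{\ell_j}(x,y),\theta_j/n\}$. This matrix is symmetric and substochastic, and $\pi(1-K1)=\beta$. Since $1-K^21=(1-K1)+K(1-K1)$, we have $\pi(1-K^21)\le2\beta$. Thus all but a fraction $4\beta$ of nodes satisfy $(K^21)(x)\ge1/2$. Fix such an $x$.

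For the analysis, independently keep each probe from $u$ to $v$ with probability $K(u,v)/P^{\ell_j}(u,v)$. In one group, let $M(v)$ count the kept marks at $v$, and let $X$ count the matches between kept probes. Then $\mathbb EM(v)=\sigma(K1)(v)$, so
$$\mathbb EX=\Lambda(K^21)(x)\ge\Lambda/2 .$$

Two probes from different landmarks are kept and end at $v,v'$ with probability at most $n^{-2}$. For two distinct probes from one landmark, this probability is $n^{-1}\sum_zK(z,v)K(z,v')\le\theta_j/n^2$. Therefore
$$\mathbb E[M(v)M(v')]\le2\sigma^2+\sigma\mathbf 1_{\{v=v'\}}.$$
Two distinct probes from $x$ are kept and share an endpoint with probability at most $\theta_j/n$. It follows that
$$\mathbb EX^2\le2\Lambda^2+\sigma\big(m+m^2\theta_j/n\big)=2\Lambda^2+\Lambda+\Lambda^2/m_j\le4\Lambda^2 .$$

Maurer's inequality [17] states that a sum of independent nonnegative variables $X_i$ falls at least $a$ below its mean with probability at most $\exp(-a^2/(2\sum_i\mathbb EX_i^2))$. Apply it to the $r$ groups with $a=r\Lambda/4$. The query from $x$ fails with probability at most $e^{-r/128}\le N^{-2}$. □

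*Theorem 1:* The policy has the following properties.

(a) $\mathbb E[\hat\mu\mid Z_1,\dots,Z_N]=\bar\mu$. For all $f,g:V\to\mathbb R$,
$$\mathbb E(\hat\mu-\bar\mu)^2\le\frac Ck\Big(\ell\,\mathcal D(g)\ln N+\operatorname{Var}(f-g)\Big).$$

(b) The expected number of samples is at most
$$C\ln N\Big(k+\sum_{j<J}\theta_j\beta(\ell_j,\theta_j)\Big).$$

(c) Apart from those used to generate the candidates, the number of transitions is at most
$$C\ln N\cdot\frac Nk\big(tk\ln n+\ell\sqrt{nN}\big).$$
If $\beta(\ell,k)=0$, this bound holds in expectation without the factor $N/k$.

*Proof:* Averaging over $I_i$ turns $Y_i$ into $f(Z_i)$, whatever the landmarks are. This proves unbiasedness. For the expectation bounds we use the ideal model, and imagine that all possible queries have been made in advance.

(a) Given everything except the coins, the $Y_i$ are independent. Hence
$$\mathbb E(\hat\mu-\bar\mu)^2\le\sum_{j<J}\frac1{\theta_j}\,\mathbb E\big[\mathbf 1_{\{j_1=j\}}(f(Z_1)-f(R_1))^2\big].\tag{3}$$

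Fix $j$. Enlarge the event $\{j_1=j\}$ to the event that the level-$j$ query of $Z_1$ succeeds, ignoring its other queries. Put $x_{j+1}=Z_1$, and let $x_j,x_{j-1},\dots$ be the locations of the answer and its ancestors. Let $\Delta_i=f(x_{i+1})-f(x_i)$ if $x_i$ exists, and $\Delta_i=0$ otherwise.

The construction of $x_{i+1}$ involves only levels above $i$, so it is independent of level $i$. Repeated use of Lemma 1 gives
$$\mathbb P\{x_{i+1}=x,\ x_i=z\}\le8^{j-i+1}n^{-1}P^{2\ell_i}(x,z).$$
Thus $\mathbb E\Delta_i^2\le16\cdot8^{j-i}\mathcal D_{2\ell_i}(f)$. By Cauchy-Schwarz,
$$\frac1{\theta_j}\mathbb E\Big(\sum_{i\le j}\Delta_i\Big)^2\le\frac2{\theta_j}\sum_{i\le j}2^{j-i}\,\mathbb E\Delta_i^2\le32\sum_{i\le j}2^{-(j-i)}\frac{\mathcal D_{2\ell_i}(f)}{\theta_i}.$$
So (3) is at most $64\sum_{i<J}\mathcal D_{2\ell_i}(f)/\theta_i$. By (1),
$$\mathcal D_{2\ell_i}(f)\le4\ell_i\mathcal D(g)+2\operatorname{Var}(f-g).$$
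Now use $\ell_i/\theta_i=\ell/k$, $\sum_i1/\theta_i\le2/k$ and $J\le C\ln N$.

(b) Level $0$ has $rk$ roots. Level $j\ge1$ has $r\theta_j\varphi_{j-1}$ roots in expectation. The coins select at most $k$ candidates in expectation at level $0$, and at most $\theta_j\varphi_{j-1}$ at level $j\ge1$. At most $N\varphi_{J-1}\le\theta_J\varphi_{J-1}$ candidates fail everywhere in expectation. The total is at most
$$(r+1)\Big(k+32\sum_{j<J}\theta_j\varphi_j\Big),$$
which also covers $J=0$. Apply Lemma 2 and $\sum_{j<J}\theta_j\le2N$.

(c) Level $j$ receives at most $2N$ queries. Building and using it therefore takes at most
$$r\theta_j\tau+r\ell_j(\theta_jm_j+2Nm)\le Cr\,32^j\big(tk\ln n+\ell\sqrt{nN}\big)$$
transitions. Summing over the levels, all of which have $32^j<N/k$, gives the first claim. If $\beta(\ell,k)=0$, Lemma 2 shows that a level above $0$ is built with probability at most $1/N$. This gives the second. □

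Part (a) also covers attributes that are only partly smooth. The rough part $f-g$ is estimated as accurately, up to a constant, as by $k$ independent samples.

### C. A Lower Bound for Every Network

The policy takes extra samples where walks fail to spread. We now show that such a failure forces every method to take nearly as many. Define
$$\kappa(\varepsilon)=\max\Big\{1,\ \frac h{\varepsilon^2},\ \max_{\ell\in\mathbb N,\ 1\le\ell\le\gamma/h}\ \frac{\ell h}{\varepsilon^2}\,\beta\Big(\ell,\frac{\ell h}{\varepsilon^2}\Big)\Big\}.\tag{4}$$

*Theorem 2:* If $h/\varepsilon^2\le n$, then $k^*(\varepsilon)\ge c\,\kappa(\varepsilon)/\ln n$.

*Proof:* We show that, for an absolute constant $c_0\le1$,
$$k^*\big(c_0\varepsilon/\sqrt{\ln n}\,\big)\ge c\,\kappa(\varepsilon).\tag{5}$$
Monotonicity of $\beta$ gives $\kappa(\sqrt a\,\varepsilon)\ge\kappa(\varepsilon)/a$ for $a\ge1$. So the theorem follows by applying (5) at accuracy $\varepsilon\sqrt{\ln n}/c_0$. Write $\kappa=\kappa(\varepsilon)$. We may assume $\kappa\ge4$.

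*Step 1: Random signs.* Suppose that $g_1,\dots,g_R$ have disjoint supports and means at least $a>0$, and that all sums $\sum_i\pm g_i$ lie in $\mathcal F(\gamma,h)$. Choose the signs independently and uniformly. Each sample reveals at most one sign, and the unrevealed signs remain independent and uniform. A procedure with at most $R/2$ expected samples thus has average MSE at least $Ra^2/2$. It suffices to find such functions with
$$R\ge c\kappa,\qquad Ra^2\ge c\varepsilon^2/\ln n.\tag{6}$$

If $\kappa=h/\varepsilon^2$, take $R=\lceil\kappa\rceil\le n$ disjoint sets of size $\lfloor n/R\rfloor$, and multiply their indicators by $\sqrt h$. The signed sums lie in the class by (1), and $Ra^2\ge h/(4R)\ge\varepsilon^2/8$.

Otherwise, the maximum in (4) is attained at some $\ell\ge2$. Write $\theta=\ell h/\varepsilon^2$ and $\beta=\beta(\ell,\theta)$, so that $\kappa=\theta\beta$ and $\theta\ge4$. Let $\ell'=\lfloor\ell/2\rfloor\ge\ell/3$. Maximality gives
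$$\beta(\ell',\theta/2)\le\beta(\ell',\theta\ell'/\ell)\le3\beta.\tag{7}$$

*Step 2: A time with small energy.* Define
$$\psi(z)=\sqrt{\max\{z,\theta/2\}},\qquad \Phi(z)=\int_{\theta/2}^{\max\{z,\theta/2\}}\ln(2w/\theta)\,dw .$$
The function $\Phi$ is convex, with $\Phi''(w)=1/w$ for $w>\theta/2$. For $0\le z\le z'$,
$$\frac{\Phi(z)+\Phi(z')}2-\Phi\Big(\frac{z+z'}2\Big)=\frac12\int_z^{z'}\min\{w-z,z'-w\}\,\Phi''(w)\,dw\ \ge\ \frac{(\psi(z')-\psi(z))^2}8 .$$
Indeed, if $z'>\theta/2$, the integral is at least $(z'-\max\{z,\theta/2\})^2/(4z')$.

Write $P=(I+Q)/2$, where $Q$ is symmetric and stochastic. For $u\ge0$ we have $(Pu)(x)=\sum_yQ(x,y)(u(x)+u(y))/2$. Jensen's inequality and the last display give
$$\pi(\Phi\circ u)-\pi(\Phi\circ Pu)\ge\tfrac12\mathcal D(\psi\circ u).$$

Apply this to $u=p_s(v,\cdot)$, average over $v$, and sum over $\ell'\le s<\ell$. For $z\le n$ we have $0\le\Phi(z)\le(z-\theta/2)_+\ln n$. By (7), the telescoping sum is therefore at most $3\beta\ln n$. Hence some $s$ in this range satisfies
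$$\frac1n\sum_v\mathcal D\big(\psi\circ p_s(v,\cdot)\big)\le\frac{12\beta\ln n}{\ell},\qquad \beta(s,\theta)\ge\beta,\qquad\beta(s,\theta/2)\le3\beta.\tag{8}$$
The last two bounds follow from monotonicity.

*Step 3: Random bumps.* Let $\chi(z)=\min\{1,(2z-1)_+\}$. To $v\in V$ and $H\ge\theta$ associate the *bump* $x\mapsto\chi(p_s(v,x)/H)$. By Markov's inequality, its support has $\pi$-mass at most $2/\theta$.

Draw pairs $(v,H)$ from a Poisson process on $V\times[\theta,\infty)$ with intensity $\pi(dv)\,dH/\kappa$. Only finitely many bumps are nonzero. Let $U$ be their pointwise maximum, with $U=0$ if there are none. Let $W$ be the sum of the masses of their supports.

The number of bumps equal to $1$ at $x$, and the number positive at $x$, are Poisson with respective means
$$w_1(x)=\frac1{\kappa n}\sum_v(p_s(v,x)-\theta)_+\le\frac1\kappa,\qquad w_2(x)=\frac2{\kappa n}\sum_v(p_s(v,x)-\theta/2)_+\le\frac2\kappa .$$
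By (8), $\pi(w_1)\ge1/\theta$ and $\mathbb EW=\pi(w_2)\le6/\theta$. Every summand of $W$ is at most $2/\theta$, so
$$\mathbb EW^2\le(\mathbb EW)^2+(2/\theta)\,\mathbb EW\le48/\theta^2.$$

The derivative of $\chi(z/H)$ in $z$ is $2/H$ for $z<H<2z$ and zero elsewhere. Its $L^2(dH)$ norm is $\sqrt{2/z}$. Minkowski's inequality thus gives
$$\int_\theta^\infty\big(\chi(z/H)-\chi(z'/H)\big)^2dH\le8\,(\psi(z)-\psi(z'))^2.$$
The energy of a maximum is at most the sum of the energies. By (8),
$$\mathbb E\,\mathcal D(U)\le\frac{96\ln n}{\theta\ell}.$$

*Step 4: Disjoint supports.* Take $R_0=\lfloor\kappa/4\rfloor$ independent copies $(U_i,W_i)$, and set
$$g_i=\Big(U_i-\max_{i'\ne i}U_{i'}\Big)_+ ,$$
where an empty maximum is $0$. These functions take values in $[0,1]$ and have disjoint supports. Moreover,
$$\mathbb P\{g_i(x)=1\}\ge(1-e^{-w_1(x)})(1-2R_0/\kappa)\ge w_1(x)/4 .$$
Hence $\mathbb E\,\pi(g_i)\ge1/(4\theta)$, while $\pi(g_i)\le W_i$. By the Paley-Zygmund inequality, $\pi(g_i)\ge1/(8\theta)$ with probability at least $c_1=1/3072$. Call such an index good.

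With probability at least $c_1/2$, at least $c_1R_0/2$ indices are good. Each of $\sum_i\mathcal D(U_i)$ and $\sum_iW_i$ exceeds $8/c_1$ times its mean with probability at most $c_1/8$. So some realization has $R\ge c\kappa$ good indices and
$$\sum_i\mathcal D(U_i)\le\frac{C\beta\ln n}\ell,\qquad\sum_iW_i\le C\beta .$$

Between two nodes $x,y$, at most two of the $g_i$ change, each by at most $2\max_i|U_i(x)-U_i(y)|$. Every signed sum of the good functions therefore has energy at most $16\sum_i\mathcal D(U_i)$. Its variance is at most $\sum_iW_i$.

Multiply the good functions by $\big(c\,h\ell/(\beta\ln n)\big)^{1/2}$, with $c$ small. All signed sums then have energy at most $h$ and variance at most $h\ell\le\gamma$. Their common lower bound $a$ on the means satisfies
$$Ra^2\ge c\,\theta\beta\cdot\frac{h\ell}{\beta\ln n}\cdot\frac1{\theta^2}=\frac{c\,\varepsilon^2}{\ln n}.$$
This is (6). □

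### D. A Near-Optimal Policy for Every Network

We can now state the main result.

*Theorem 3:* Let $h\le\gamma\le th$ and $1\le\gamma/\varepsilon^2\le n/7$. There is a crawler, depending only on $(\bar n,t,\gamma,h,\varepsilon)$, with the following properties for every lazy symmetric chain $P$ on $n\in[\bar n/2,\bar n]$ nodes with $t_{\rm rel}\le t$.

1. Its estimate is unbiased for every $f$, and has MSE at most $\varepsilon^2$ for every $f\in\mathcal F(\gamma,h)$.
2. Its expected number of samples is at most
$$C\,k^*(P,\gamma,h,\varepsilon)\,\ln n\,\ln^3(7\gamma/\varepsilon^2).$$
3. Its number of transitions is at most
$$C\Big(\frac\gamma h\cdot\frac{\sqrt{n\gamma}}\varepsilon+\frac{t\gamma}{\varepsilon^2}\ln^2n\Big)\le C\,\frac{t\sqrt{n\gamma}}{\varepsilon}\ln^2n .$$

*Proof:* Let $N=\lceil6\gamma/\varepsilon^2\rceil\le7\gamma/\varepsilon^2\le n$. Take every $t$-th node of the stationary walk as a candidate. The lag-$i$ covariance is at most $\gamma e^{-i}$, so $\bar\mu$ has variance at most $3\gamma/N\le\varepsilon^2/2$.

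Let $C_1\ge7$ be at least the constant in Theorem 1(a), and put $s=\varepsilon^2/(2C_1h\ln N)$. Choose $(k,\ell)=(\lceil1/s\rceil,1)$ if $s\le1$, and $(k,\ell)=(1,\lfloor s\rfloor)$ otherwise. Then $s/2\le\ell/k\le s$. Theorem 1(a) with $g=f$ gives $\mathbb E(\hat\mu-\bar\mu)^2\le\varepsilon^2/2$. The two errors are orthogonal, which proves the first claim.

For $j<J$ we have $\ell_j<Ns\le\gamma/(h\ln N)\le\gamma/h$. Also, $\theta_j=a\,\ell_jh/\varepsilon^2$, where $a=k\varepsilon^2/(\ell h)$ lies in $[1,4C_1\ln N]$. By (4) and monotonicity,
$$\theta_j\beta(\ell_j,\theta_j)\le a\,\kappa(\varepsilon),\qquad k\le1+1/s\le C\kappa(\varepsilon)\ln N .$$
Theorem 1(b) bounds the expected number of samples by $C\kappa(\varepsilon)\ln^3N$. Theorem 2 now gives the second claim.

The third claim follows from Theorem 1(c) and $N\ell/k\le\gamma/(h\ln N)$, after adding $tN$ transitions for the candidates. □

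The crawler never computes $\beta$, $\kappa$ or $k^*$. Its number of samples adjusts to the network through the failed queries. When the network does have communities, the bounds become explicit and the crawl can be shorter.

*Corollary 1:* Suppose that $V$ has a partition, unknown to the crawler, into parts of size at least $n/q$. Let $\bar u$ denote the partwise average of $u$, and suppose that, for some $L\ge1$,
$$\|u-\bar u\|^2\le L\,\mathcal D(u)\quad\text{for all }u.\tag{9}$$
Run the policy with $\ell=2\lceil L\ln\bar n\rceil$ and any $k\ge q+1$. Then
$$\mathbb E(\hat\mu-\bar\mu)^2\le CL\,\mathcal D(f)\ln^2n\,/\,k.$$
In expectation it uses $O(k\ln n)$ samples and $O((tk+L\sqrt{nN})\ln^2n)$ transitions beyond those for the candidates.

*Proof:* For $u=p_s(x,\cdot)$ we have $\bar u\le q$ and $\pi(\bar u)=1$, so $\|\bar u\|^2\le q$. By (9) and laziness,
$$\|Pu\|^2-q\le\|u\|^2-\mathcal D(u)-q\le(1-1/L)(\|u\|^2-q).$$
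Starting from $\|p_0(x,\cdot)\|^2=n$, we obtain $\|p_{\ell/2}(x,\cdot)\|^2\le q+1$. Cauchy-Schwarz gives $p_\ell\le q+1$. Thus every $\beta(\ell_j,\theta_j)$ vanishes, and Theorem 1 applies. □

## IV. How Much Crawling Is Necessary

We next show that the factor $\sqrt n$ is the price of improving substantially on independent sampling. We also consider a stronger interface. A *friend-list crawler* may, with one request, download all neighbors of a known node or obtain an independent uniform node.

*Theorem 4:* Let $n\ge C$ be a multiple of $4$. Let $2/\sqrt n\le\varepsilon\le1/200$, $C/n\le\eta\le1/4$ and $L\ge1$, and put $h=\eta/L$. There is a family of pairs $(P,f)$ with the following properties.

(a) Each $f$ is an indicator in $\mathcal F(1/4,h)$. Each $P$ equals $I+(P^\circ-I)/L$, where $P^\circ$ is the lazy Metropolis-Hastings walk on a graph of maximum degree $4$. Moreover,
$$t_{\rm rel}\le C/h,\qquad k^*(P,1/4,h,\varepsilon)\le C(1+\eta/\varepsilon^2),$$
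and (9) holds with constant $CL$ for two parts of size at least $0.4n$.

(b) If a crawler has MSE at most $\varepsilon^2$ on every member, with at most $k$ samples and $T$ transitions in expectation, then
$$k+\frac{T^2}{L^2n}\ge\frac c{\varepsilon^2}.\tag{10}$$
A friend-list crawler with the same accuracy, $k$ expected samples and $T$ expected requests satisfies $k+T^2/n\ge c/\varepsilon^2$.

*Proof:* *Construction.* Choose $\delta\in[10\varepsilon,20\varepsilon]$ with $\delta n$ an even integer, and let $\rho\in\{1/2,\,1/2+\delta\}$. Let $S$ be a uniform subset of size $\rho n$, and let $f=\mathbf 1_S$. Inside each of $S$ and $S^c$, place three independent uniform perfect matchings, with colors $1,2,3$. Add a uniform perfect matching of $V$ with color $0$, and retain each of its edges independently with probability $\eta$. Merge parallel edges.

Friedman's theorem [18] implies that the union of three independent uniform perfect matchings has second adjacency eigenvalue at most $2.9$, with probability tending to one as its size grows. The number of retained edges between $S$ and $S^c$ has mean between $0.24\eta n$ and $\eta n/2$, and variance $O(\eta n)$.

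Hence, with probability at least $0.95$, both parts satisfy the eigenvalue bound and there are between $\eta n/10$ and $\eta n$ crossing edges. The family consists of these outcomes, for both values of $\rho$.

*Proof of (a).* On edges, $P^\circ(x,y)\in[1/8,1/2]$. Therefore $\mathcal D(f)\le h$, and the eigenvalue bound gives $\|u-\bar u\|^2\le CL\,\mathcal D(u)$.

Let $u_1,u_2$ be the two values of $\bar u$. The crossing edges form a matching, so
$$\frac{\eta n}{10}(u_1-u_2)^2\le3\sum_{xy\text{ crossing}}(u(x)-u(y))^2+3n\|u-\bar u\|^2\le CLn\,\mathcal D(u).$$
Thus $t_{\rm rel}\le CL/\eta$. Finally, stratified sampling with $k'$ uniform nodes from each part has MSE at most $\|u-\bar u\|^2/k'\le C\eta/k'$ for every $u\in\mathcal F(1/4,h)$. This bounds $k^*$.

*Proof of (b).* A transition of $P$ is a transition of $P^\circ$ with probability $1/L$, and otherwise does nothing. A transition of $P^\circ$ needs at most two friend lists. So $T$ expected transitions can be simulated by $2T/L$ expected requests, and it suffices to treat friend-list crawlers.

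Stop the crawler if it tries to exceed $20k$ samples or $20T$ requests. Decide between the two values of $\rho$ by rounding its estimate. By Markov's inequality, this test errs with probability at most $0.05+0.1+4\varepsilon^2/\delta^2<1/4$ under each value. By Pinsker's inequality, the Kullback-Leibler divergence between the two laws of the transcript is at least $1/2$.

Put $M=80T+1$. If $M>n/6$, the claim follows from $n\ge\varepsilon^{-2}$. Assume $M\le n/6$. We simulate the interaction exactly while looking at few coins that depend on $\rho$.

Nodes are created on demand and receive uniform unused names. Each node carries a pointer to a *type variable*, which says whether the node lies in $S$. Type variables are independent Bernoulli$(\rho)$, and several nodes may share one. The following routine draws a uniform node from the part indicated by a type variable $\zeta$.

1. Select at most one existing node, each with probability $3/n$.
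2. If a node $y$ is selected, look at $\zeta$ and at the type variable of $y$. If they agree, return $y$ with probability $1/(3\rho_\zeta)$. Here $\rho_\zeta\in\{\rho,1-\rho\}$ is the mass of that part.
3. In all other cases, return a new node that points to $\zeta$.

Given the types, each existing node of the part is returned with probability $1/(\rho_\zeta n)$, as required. A uniform node of $V$ is drawn by calling the routine with a fresh type variable.

To answer a friend-list request at $x$, consider each color in which its partner is still undetermined. Draw from the part of $x$, or from $V$ for color $0$, until the result differs from $x$ and has no partner in that color. This reveals uniform matchings correctly. Retention coins do not depend on $\rho$. To answer a sample, look at the node's type variable.

Counting the start and the requests for uniform nodes, there are at most $M$ such drawing loops. Each creates at most one node. A call therefore selects an existing node with probability at most $3M/n\le1/2$, and a call without a selection ends its loop. The expected total number of selections is at most $6M^2/n$.

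Each selection looks at no more than three coins that depend on $\rho$, and each sample at no more than one. When first looked at, such a coin is a fresh Bernoulli variable. Its bias lies in $[0.4,5/6]$ and differs by at most $2\delta$ between the hypotheses. The chain rule for divergence and data processing give
$$\tfrac12\le C\delta^2\big(20k+18M^2/n\big).$$
Since $\delta\le20\varepsilon$ and $n\ge C$, this proves the claim. □

*Corollary 2:* Let $n,\varepsilon$ be as in Theorem 4, and let $1\le K\le c\min\{t,\varepsilon^{-2}\}$. There is $h=\Theta(1/t)$ for which the following holds. Suppose that, on every lazy symmetric chain with $n$ nodes and $t_{\rm rel}\le t$, a crawler has MSE at most $\varepsilon^2$ on $\mathcal F(1/4,h)$ with at most $Kk^*$ expected samples. Then, on some instance, its expected number of transitions is at least
$$c\,\frac{t\sqrt n}{K\varepsilon}.$$

*Proof:* Apply Theorem 4 with $h=C/t$, $\eta=c_2/K$ and $L=\eta/h$, where $c_2$ is a small constant. The assumption on $K$ ensures $L\ge1$ and $\eta\ge C/n$. It also makes $Kk^*\le CK+Cc_2/\varepsilon^2$ at most half the right side of (10). Hence $T\ge cL\sqrt n/\varepsilon$. □

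Rescaling $f$ covers general $\gamma$. Taking $K$ of order $\ln^4n$ shows that the last bound in Theorem 3 is optimal up to logarithmic factors whenever $t$ and $\gamma/\varepsilon^2$ exceed $C\ln^4n$.

## V. An Example with a Threshold

Take the family of Theorem 4 with $L=1$, $\eta=\varepsilon^2$ and $n^{-1/6}\le\varepsilon\le1/200$. The task is to estimate a membership probability, as in the experiments of [1]. Here $k^*=O(1)$ and $t_{\rm rel}=O(\varepsilon^{-2})$.

- With at most $c\sqrt n/\varepsilon$ requests, every crawler needs $\Omega(\varepsilon^{-2})$ samples, by Theorem 4. This holds even with friend lists and uniform random nodes. Ordinary skipping already attains this order of samples.
- With $O(\sqrt n\,\varepsilon^{-1}\ln^2n)$ expected transitions, $O(\ln^3n)$ expected samples suffice. Use Corollary 1 with $q=3$, $k=\Theta(\ln^2n)$ and the candidates of Theorem 3. Generating the candidates takes $O(\varepsilon^{-4})=O(\sqrt n/\varepsilon)$ transitions.

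For $\varepsilon=n^{-1/6}$, the number of samples thus falls from order $n^{1/3}$ to polylogarithmic after a crawl of about $n^{2/3}$ steps.

## VI. Conclusion

For lazy symmetric walks and real-valued attributes with bounded variance and energy, a full map of the network is worth at most a polylogarithmic factor in samples. A crawl of about $t\sqrt{n\gamma}/\varepsilon$ transitions replaces it on every network. Under the conditions of Corollary 2, no substantially shorter sequence of transitions does so in the worst case.

Two questions remain open here. We have not determined the optimal dependence on $t$ when only distinct friend-list downloads are charged. Also, although our error bounds apply to membership indicators, the benchmark is taken over real-valued attributes. Methods designed for binary attributes alone may need fewer samples.
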